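\documentclass[11pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\Aut}{\operatorname{Aut}}
\newcommand{\HS}{H_{\mathcal S}}
\newcommand{\HG}{H_{\mathcal G}}
\newcommand{\tO}{\widetilde O}
\newcommand{\At}{A_{\mathrm{tree}}}
\newcommand{\Ac}{A_{\mathrm{cyc}}}

\begin{document}

\title{Structural Entropy of Stochastic Block Models with Linear-Size Blocks: Vanishing Error at All Densities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The structure of a graph is what remains when the names of its vertices are erased, and the entropy of a random structure is the limit for compressing it. Choi and Szpankowski computed this entropy for the Erd\H{o}s--R\'enyi graph. Han, Guo, Zhou, Han, Bai and Zhang computed its partitioned version, in which every vertex remembers its block, for Stochastic Block Models. Both formulas have a vanishing additive error, and both assume expected degrees much larger than $\ln n$.

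In this paper we remove the assumption on the degrees and keep the vanishing error. For a fixed number of blocks, each of linear size, we express the partitioned structural entropy through explicit series over trees and unicyclic graphs. The additive error is $O(n^{-1}\ln^C n)$, uniformly over all edge probabilities. With one block, this gives the structural entropy of the Erd\H{o}s--R\'enyi graph for every $p$, including the critical window.
\end{abstract}

\section{Introduction}
The entropy of a discrete random variable $X$ is
\[
H(X)=-\sum_x P(X=x)\ln P(X=x).
\]
We use natural logarithms throughout, so entropies are converted to bits on division by $\ln2$. By Shannon's source coding theorem, the entropy determines the least expected length of a prefix code for $X$ to within one bit. A formula for $H(X)$ with vanishing additive error therefore describes the compression limit as accurately as the coding theorem does.

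When the data is a network, the names of the vertices are often of no interest, while their roles are. The standard model for such data is the Stochastic Block Model (SBM). Its vertices are divided into blocks, and pairs are joined independently with probabilities that depend only on the blocks. We ask how much information such a network carries once the names are forgotten and the blocks are kept.

\subsection{Compression of graphs}
Choi and Szpankowski~\cite{CS} showed that erasing the labels of the Erd\H{o}s--R\'enyi graph $\mathcal G(n,p)$ lowers its entropy by $\ln n!+o(1)$, provided that $\min(p,1-p)\gg n^{-1}\ln n$. Han, Guo, Zhou, Han, Bai and Zhang~\cite{Han} defined the partitioned structural entropy and proved the corresponding theorem for the SBM, under the same kind of hypothesis. Structural entropy has also been studied for preferential attachment graphs~\cite{LMS} and small-world graphs~\cite{KLPS}. Paton et al.~\cite{Paton} compared the leading terms of labeled and unlabeled entropies in several sparse ensembles.

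The proofs in~\cite{CS,Han} rely on the graph having no nontrivial automorphism. This fails for sparse graphs. When the average degree is bounded, the isolated vertices alone give $e^{\Theta(n\ln n)}$ automorphisms. We know of no earlier formula with vanishing additive error in that range, even for one block. Our contributions, for a fixed number of blocks of linear size, are the following.
\begin{itemize}
\item We determine the partitioned structural entropy up to $O(n^{-1}\ln^Cn)$ for all edge probabilities (Theorem~\ref{thm:main}). They may depend on $n$ in any way, and may have different orders of magnitude.
\item For edge probabilities at most $1/2$, we show that with probability $1-O(1/n)$ all block-preserving automorphisms fix every vertex that has degree at least three in the 2-core (Lemma~\ref{lem:kernel}).
\item We find the exact range in which the formula of~\cite{Han} holds with error $o(1)$. For irreducible noncritical models of constant average degree, we expand the entropy down to its constant term (Section~\ref{sec:cons}).
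\end{itemize}

\subsection{Related works}
The asymmetry of Erd\H{o}s--R\'enyi graphs above the connectivity threshold is classical; see~\cite{Wright,KSV}. Below it, the automorphisms were studied by \L{}uczak~\cite{Luczak} and by Linial and Mosheiff~\cite{LM}, who separated the action on the 2-core from the symmetries of trees.

The works closest to our structural lemmas are those of Verbitsky and Zhukovskii~\cite{VZ} and of Anastos, Kwan and Moore~\cite{AKM}. They determined, for all $p\le 1/2$, how the automorphisms of $\mathcal G(n,p)$ act on the 2-core with probability $1-o(1)$. The symmetries of the core that enter our formula are the ones they identified. Since the logarithm of the group order can be of order $n\ln n$, we need a bound in expectation, and we need it for several blocks. We obtain it by a first moment argument, whereas their proofs use color refinement.

The probability that two random trees are isomorphic was studied by Olsson~\cite{Olsson}, and the number of automorphisms of a random tree by Olsson and Wagner~\cite{OW}. The one-type case of the matrix $M$ below, and the fact that it is smaller than one, appear in the work of Ding, Jiang and Ma~\cite{DJM}. Integral formulas for $\ln m!$ and corrections to the Poisson approximation were applied to entropy by Knessl~\cite{Knessl} and by Jacquet and Szpankowski~\cite{JS}.

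\section{Preliminaries}
\subsection{Structural entropy of partitioned graphs}
Let $V=V_1\cup\dots\cup V_r$ be a partition of $n$ vertices with $|V_i|=n_i$, and let $(p_{ij})$ be a symmetric matrix of probabilities. In the SBM graph $G$, a vertex of $V_i$ and a vertex of $V_j$ are joined with probability $p_{ij}$, independently of other pairs. Writing $h(p)=-p\ln p-(1-p)\ln(1-p)$, the entropy of $G$ is
\[
\HG=\sum_i\binom{n_i}2h(p_{ii})+\sum_{i<j}n_in_jh(p_{ij}).
\]
The vertices of $V_i$ have \emph{type} $i$. Every graph in this paper has typed vertices, and all isomorphisms and automorphisms preserve types, as well as roots when there are any.

\begin{defn}[Partitioned structural entropy~\cite{Han}]
The \emph{structure} $S$ of $G$ is its isomorphism class. The \emph{partitioned structural entropy} is $\HS=\bE[-\ln P(S)]$.
\end{defn}

The class of $G$ consists of $\prod_in_i!/|\Aut G|$ equally likely graphs. Hence, as in~\cite{CS},
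\begin{equation}\label{eq:basic}
P(S)=\frac{\prod_in_i!}{|\Aut G|}\,P(G),\qquad \HS=\HG-\sum_i\ln n_i!+\bE\ln|\Aut G|.
\end{equation}

\begin{theorem}[Han et al.~\cite{Han}]\label{thm:han}
Let $r=2$, $n_1=n_2=n/2$, $p_{11}=p_{22}=p$ and $p_{12}=q$. If $p,q,1-p\gg n^{-1}\ln n$, then
\begin{enumerate}
\item[(i)] $\HS=\HG-2\ln(n/2)!+O(n^{-\alpha}\ln n)$ for some $\alpha>0$;
\item[(ii)] $(-\ln P(S)-\HS)/n^2\to0$ in probability.
\end{enumerate}
\end{theorem}

\subsection{Stochastic Block Model -- Our result}
Exchanging edges and non-edges inside one block, or between two blocks, is a bijection on structures. So replacing $p_{ij}$ by $1-p_{ij}$ does not change the law of $P(S)$, and \emph{we assume from now on that $0\le p_{ij}\le1/2$}. Put
\[
d_{ij}=n_jp_{ij},\qquad d_i=\sum_jd_{ij},\qquad d=\min_id_i .
\]
A vertex used as a subscript stands for its type, and $p_e=p_{uv}$ for a pair $e=uv$. In sums, $T$, $R$ and $U$ run over the isomorphism classes of finite trees, rooted trees and connected unicyclic graphs, respectively. The root of $R$ is $o$, and $|H|$ is the number of vertices of $H$.

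For a connected graph $H$ and a rooted tree $R$, let
\[
\lambda_H=\frac{\prod_{v\in H}n_ve^{-d_v}\prod_{e\in E(H)}p_e}{|\Aut H|},\qquad
\pi(R)=\frac{\prod_{v\in R}n_ve^{-d_v}\prod_{e\in E(R)}p_e}{n_o\,|\Aut R|},\qquad
\mu_{iR}=d_{io}\pi(R).
\]
Here $\lambda_H$ approximates the mean number of components isomorphic to $H$, and $\mu_{iR}$ the mean number of copies of $R$ that hang from a given vertex of type $i$. The corrections of relative order $1/n$ are expressed through $\omega_{ij}=p_{ij}-\mathbf 1_{i=j}/n_i$:
\begin{gather*}
a_H=\sum_{\{u,v\}\subseteq H,\ u\ne v}\omega_{uv}+\sum_{e\in E(H)}p_e+\sum_{v\in H}\Big(p_{vv}-\frac12\sum_jn_jp_{vj}^2\Big),\qquad
b_H=\sum_{u\in H}\sum_{v\in H}\omega_{uv},\\
a_{iR}=a_R+p_{io}-k_i(R)/n_i,
\end{gather*}
where $k_i(R)$ counts the vertices of type $i$. For a Poisson variable $Z$ of mean $\lambda$, put
\[
\phi(\lambda)=\bE\ln Z!,\qquad \Psi(\lambda,a,b)=\phi(\lambda)+a\lambda\phi'(\lambda)+\tfrac12b\lambda^2\phi''(\lambda).
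\]
Call a tree \emph{doubled} if it consists of two isomorphic rooted trees and an edge between their roots. The contribution of trees to the entropy is
\[
\At=\sum_T\Psi(\lambda_T,a_T,b_T)+\sum_in_i\sum_R\Psi(\mu_{iR},a_{iR},b_R)+\ln2\sum_{T\text{ doubled}}(1+a_T)\lambda_T .
\]

Next we define the contribution of cycles. Let $g_U$ be the order of the group that $\Aut U$ induces on the cycle of $U$, let $X_U$ be the number of reflections in this group, and put $\gamma_U=\ln g_U-X_U\ln2$. Thus $\gamma_U=0$ unless the group contains a nontrivial rotation. Let
\[
\kappa_i=\sum_{R:\ o\text{ of type }i}\pi(R)^2,\qquad M_{ij}=d_{ij}^2\kappa_j,\qquad z_i=p_{ii}+\sum_jn_jp_{ij}^2 .
\]
By Lemma~\ref{lem:GW} below, $I-M$ is invertible. Put
\[
\chi=\frac14\sum_{i,j}n_i^2\kappa_i\,z_iz_j\,\big((I-M)^{-1}\big)_{ij}-\frac14\sum_iM_{ii},\qquad
\Ac=\chi\ln2+\sum_U\big(\phi(\lambda_U)+\gamma_U\lambda_U\big).
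\]

\begin{theorem}\label{thm:main}
For every $r\ge1$ and $\delta>0$ there are $C,\eta>0$ such that the following holds for large $n$, uniformly over all block sizes $n_i\ge\delta n$ and all symmetric matrices $(p_{ij})$ with entries in $[0,1/2]$.
\begin{enumerate}
\item[(i)] The series above converge absolutely, and
\[
\HS=\HG-\sum_{i=1}^r\ln n_i!+\At+\Ac+O\Big(e^{-\eta d}\,\frac{\ln^Cn}{n}\Big).
\]
\item[(ii)] If $\bar m$ is the expected number of edges, then for every $t>0$,
\[
P\Big(\big|-\ln P(S)-\HS\big|\ge t\sqrt{\bar m+1}\,\ln n\Big)\le C/t^2 .
\]
\end{enumerate}
\end{theorem}

Under the hypotheses of Theorem~\ref{thm:han}, Corollary~\ref{cor:log} shows that $\At+\Ac$ is polynomially small. So Theorem~\ref{thm:main} contains Theorem~\ref{thm:han}.

\section{Proof of Theorem~\ref{thm:main}}
By~\eqref{eq:basic}, we have to compute $\bE\ln|\Aut G|$. We first show that large trees are rarely repeated. We then write $\ln|\Aut G|$ as a sum of local counts and a remainder, bound the remainder, and evaluate the counts.

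Below, $n$ is large, and $C,\eta$ are positive constants that depend only on $r,\delta$ and may change between lines. The notation $\tO$ hides a factor $C\ln^Cn$. A quantity is \emph{negligible} if it is $\tO(e^{-\eta d}/n)$. We write $(x)_m$ for the falling factorial. There are at most $(4r)^k$ rooted trees with $k$ vertices.

The \emph{weight} of a graph is $\|H\|=\sum_{v\in H}(1+d_v)$, so $\|H\|\ge\max(|H|,d)$. Put $w_e=p_e/(1-p_e)\le1$ and $w(F)=\prod_{e\in F}w_e$. Adding a set $F$ of new edges to a labeled graph multiplies its probability by $w(F)$. Since the blocks have linear size,
\begin{equation}\label{eq:pe}
d_{ij}\le d_j/\delta,\qquad w_e\le2p_e\le 2d_v/(\delta n)\quad\text{for }v\in e .
\end{equation}

\subsection{Repeated trees}
Consider the Galton--Watson tree in which a vertex of type $i$ has independent Poisson$(d_{ij})$ numbers of children of the types $j$. If the root of $R'$ has type $i$ and carries $m_R$ subtrees isomorphic to $R$, then
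\begin{equation}\label{eq:rec}
\pi(R')=e^{-d_i}\prod_R\mu_{iR}^{m_R}/m_R! .
\end{equation}
By induction, $\pi(R')$ is the probability that the tree started from type $i$ is isomorphic to $R'$. The sum of these probabilities is the extinction probability $\zeta_i$, which satisfies $\zeta_i=\exp(-\sum_jd_{ij}(1-\zeta_j))$. By Poisson thinning, conditioning on extinction gives the process with means $\bar d_{ij}=d_{ij}\zeta_j$. That process dies out from every type, so $(\bar d_{ij})$ has spectral radius at most $1$ by the extinction criterion~\cite[Chapter V]{AN}.

\begin{lemma}\label{lem:GW}
The spectral radius of $M$ is at most $e^{-1/4}$. Moreover,
\[
\zeta_i\le Ce^{-\eta d_i},\qquad \pi(R)|\Aut R|\le C^{|R|}e^{-\|R\|/2},\qquad \pi(R)\le Ce^{-\eta\|R\|}.
\]
This holds for arbitrary real numbers $n_i\in[\delta n,n]$.
\end{lemma}

\begin{proof}
Given $i$, choose $j$ with $d_{ij}\ge d_i/r$. If $d_i\ge2r/\delta$, then $d_{ij},d_{ji}\ge2$. Comparison with the one-type Poisson$(2)$ process gives $\zeta_j\le1/2$, and hence $\zeta_i\le e^{-d_i/(2r)}$. This proves the first bound. The second follows from~\eqref{eq:pe}, which gives
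\begin{equation}\label{eq:crude}
\pi(R)|\Aut R|\le\prod_{v\in R}\max(1,d_v/\delta)\,e^{-d_v}.
\end{equation}

Conjugation by a diagonal matrix turns $(\bar d_{ij})$ into the symmetric matrix $s_{ij}=(\bar d_{ij}\bar d_{ji})^{1/2}$. Thus $(s_{ij})$ has spectral radius at most $1$, and in particular $s_{ij}\le1$. Let $\bar\kappa_i=\kappa_i/\zeta_i^2$, the probability that two independent conditioned trees of root type $i$ are isomorphic. Then $M_{ij}=\bar d_{ij}^{\,2}\bar\kappa_j$, so $M$ is conjugate to the matrix with entries $s_{ij}^2(\bar\kappa_i\bar\kappa_j)^{1/2}$.

Each of these entries is at most $e^{-1/4}s_{ij}$. This is clear if $s_{ij}\le1/2$. Otherwise we may assume $\bar d_{ij}>1/2$. The largest atom of a Poisson law is nonincreasing in the mean, so comparing the numbers of type $j$ children of the two roots gives $\bar\kappa_i\le e^{-1/2}$. This proves the spectral bound. Also $M_{ij}\le(d_j\zeta_j/\delta)^2\le C$. By compactness, $\xi=(I-M)^{-1}\mathbf 1$ has entries in $[1,C]$.

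Let $|R|_t$ count the vertices at depth less than $t$, and define $y_i(t)\ge0$ by
\[
\kappa_i(1+y_i(t))=\sum_{R:\ o\text{ of type }i}\pi(R)^2e^{\varepsilon|R|_t/2}.
\]
Put $f(x)=\sum_mx^m/m!^2$. By~\eqref{eq:rec},
\[
\kappa_i=e^{-2d_i}\prod_Rf(\mu_{iR}^2),\qquad
\kappa_i(1+y_i(t+1))=e^{\varepsilon/2-2d_i}\prod_Rf\big(\mu_{iR}^2e^{\varepsilon|R|_t/2}\big).
\]
Since $f'\le f$, we have $f(x')\le f(x)e^{x'-x}$ for $x'\ge x\ge0$. Therefore
\[
1+y_i(t+1)\le\exp\Big(\varepsilon/2+\sum_jM_{ij}y_j(t)\Big).
\]
If $y(t)\le\varepsilon\xi$, the right side is at most $e^{\varepsilon(\xi_i-1/2)}$, which is at most $1+\varepsilon\xi_i$ when $\varepsilon$ is a small enough constant. As $y(0)=0$, we get $y(t)\le\varepsilon\xi$ for all $t$. Hence $\pi(R)\le Ce^{-\varepsilon|R|/4}$. A weighted geometric mean of this and the second bound, with small weight on the latter, gives the third bound.
\end{proof}

Let $E_\ell(R)$ be the expected number of ordered $\ell$-tuples of distinct components of $G$, each with a chosen root that makes it isomorphic to $R$. Writing $k_i=k_i(R)$,
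\begin{equation}\label{eq:El}
E_\ell(R)=\frac{\prod_i(n_i)_{\ell k_i}}{|\Aut R|^\ell}\,w(E(R))^\ell\,Q(W),\qquad Q(W)=\prod_{e\cap W\ne\emptyset}(1-p_e),
\end{equation}
where $W$ is any set with $\ell k_i$ vertices of each type $i$. The next lemma holds for trees of every size, including linear size.

\begin{lemma}\label{lem:forest}
For all $\ell\ge2$,
\[
\text{\rm(a)}\quad E_\ell(R)|\Aut R|^\ell\le\big(nC^{|R|}e^{-\|R\|/5}\big)^\ell,\qquad
\text{\rm(b)}\quad\sum_RE_\ell(R)e^{\eta\ell\|R\|}\le(Cn)^\ell .
\]
\end{lemma}

\begin{proof}
We may assume $\ell k_i\le n_i$ for all $i$. Put $n_i'=n_i-\ell k_i/2\ge n_i/2$, and define $d_i'$ and $\pi'$ from these block sizes and the same $p_{ij}$. The inequality of arithmetic and geometric means gives $(n_i)_{\ell k_i}\le(n_i'+1/2)^{\ell k_i}$. Counting each pair inside $W$ half at either end gives
\[
\sum_{e\cap W\neq\emptyset}p_e=\sum_{v\in W}(d_v'-p_{vv}/2).
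\]
Finally, $w_e\le p_ee^{2p_e}$. Inserting these facts in~\eqref{eq:El} and using~\eqref{eq:pe}, we obtain
\[
E_\ell(R)\le\big(n\,\pi'(R)\,e^{C\|R\|/n}\big)^\ell .
\]
Apply Lemma~\ref{lem:GW} to $\pi'$, with $\delta/2$ in place of $\delta$, and note that $d_v'\ge d_v/2$. Its second bound gives (a). Applying its third bound to $\ell-1\ge\ell/2$ of the factors gives, for small $\eta$,
\[
E_\ell(R)e^{\eta\ell\|R\|}\le(Cn)^\ell\pi'(R)e^{-\eta|R|}.
\]
For fixed $(k_1,\dots,k_r)$ the numbers $n_i'$ are fixed, so the values $\pi'(R)$ sum to at most $r$. Summing over $(k_1,\dots,k_r)$ proves (b).
\end{proof}

\subsection{The automorphism group}
The \emph{core} of $G$ is its maximal subgraph of minimum degree at least two. After the core edges are deleted, each core vertex is the root of its \emph{hanging tree}. Let $K$ be the set of vertices that have degree at least three in the core, and let $\Gamma$ be the group that $\Aut G$ induces on $K$.

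A \emph{thread} is a path in the core that has both ends in $K$ and a nonempty interior disjoint from $K$. We allow its ends to coincide, in which case it is \emph{closed}; otherwise it is \emph{open}. Its \emph{word} lists the isomorphism classes of the hanging trees of its interior vertices. Two threads are \emph{equivalent} if they can be directed so as to have the same start, end and word.

A \emph{mirror} is a cycle of $G$ together with a reflection of that cycle, such that every moved vertex lies outside $K$ and has a hanging tree isomorphic to that of its image. A \emph{branch} at $v$ is a tree component of $G-v$ that is joined to $v$ by exactly one edge, rooted at the end of that edge.

Let $N_H$ count the components isomorphic to $H$, and let $N_{v,R}$ count the branches at $v$ isomorphic to $R$. Let $J$ be the number of doubled tree components and $X$ the number of mirrors. Put
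\[
\Sigma=\sum_T\ln N_T!+\sum_{v,R}\ln N_{v,R}!+(J+X)\ln2+\sum_U(\ln N_U!+\gamma_UN_U).
\]

\begin{lemma}\label{lem:decomp}
We have $\bE\big|\ln|\Aut G|-\ln|\Gamma|-\Sigma\big|\le Ce^{-\eta d}/n$.
\end{lemma}

\begin{proof}
The number of automorphisms of a rooted tree is the product, over its vertices, of the factorials of the multiplicities of isomorphic child subtrees. In a hanging tree, the child subtrees of $v$ are exactly the branches at $v$. Root each tree component at its centroid, which is a vertex or an edge. A branch that points towards the centroid contains at least half of the component, so it has multiplicity one. A central edge can be reversed exactly when the tree is doubled. Hence the automorphisms that fix the core pointwise number $2^J\prod_TN_T!\prod_{v,R}N_{v,R}!$.

The automorphisms that fix $K$ pointwise induce on the core a group of order
\[
\prod_UN_U!\,g_U^{N_U}\cdot2^{s}\prod_{\mathcal C}|\mathcal C|!,
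\]
where $s$ counts the closed threads with palindromic word, and $\mathcal C$ runs over the equivalence classes of threads. The cycle of a mirror meets $K$ in zero, one or two vertices. Accordingly, it is the cycle of a unicyclic component, a palindromic closed thread, or the union of two equivalent open threads. So
\[
X=\sum_UX_UN_U+s+\sum_{\mathcal C\text{ open}}\binom{|\mathcal C|}2 .
\]
We have $|\ln t!-\binom t2\ln2|\le(t)_3$ and $\ln t!\le(t)_2$. The difference in the lemma is therefore at most the number of ordered triples of equivalent open threads plus the number of ordered pairs of equivalent closed threads.

Deleting the end edges of such threads leaves three, or two, isomorphic tree components, which we root at their first interior vertices. To restore the edges we choose the ends of the threads and the last interior vertices. By~\eqref{eq:pe}, the expected number is at most
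\[
\sum_R\Big(E_3(R)\,n^2|R|^3(C\|R\|/n)^6+E_2(R)\,n|R|^2(C\|R\|/n)^4\Big).
\]
This is at most $Ce^{-\eta d}/n$, by Lemma~\ref{lem:forest}(b) and $\|R\|\ge d$.
\end{proof}

The main step is to show that $\Gamma$ contributes almost nothing.

\begin{lemma}\label{lem:kernel}
We have $\bE\ln|\Gamma|\le Ce^{-\eta d}/n$. In particular, $\Gamma$ is trivial with probability $1-O(1/n)$.
\end{lemma}

\begin{proof}
\emph{Step 1: dense blocks.} Put $\rho=\max(d,\ln^2n)/n$, and call $V_i$ \emph{dense} if $p_{ij}\ge\rho$ for some $j$. In that case $V_j$ is dense too. We use the standard union bound for asymmetry.

Let $\sigma$ be a type-preserving permutation of the union of the dense blocks that moves $m\ge 2$ vertices. At least $m/r$ of them lie in one block $V_i$. Choose $j$ with $p_{ij}\ge\rho$. Then $\sigma$ moves at least $m(n_j-2)/(2r)$ pairs of type $ij$. An orbit of $t\ge2$ such pairs consists only of edges or only of non-edges with probability
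\[
p_{ij}^t+(1-p_{ij})^t\le\big(p_{ij}^2+(1-p_{ij})^2\big)^{t/2}\le e^{-\rho t/2}.
\]
So some automorphism moves a vertex of a dense block with probability at most $\sum_{m\ge2}n^{m}e^{-\eta mn\rho}\le e^{-\eta n\rho}$. Since $\ln|\Gamma|\le n\ln n$, this event contributes at most $Ce^{-\eta d}/n$, and we exclude it. If $d\ge\ln^2n$, all blocks are dense and we are done. So assume $\rho=n^{-1}\ln^2n$.

\emph{Step 2: elements of prime order.} For a prime $\ell$, let $K_\ell$ be the set of vertices moved by some element of $\Gamma$ of order $\ell$. This set is $\Gamma$-invariant. A Sylow $\ell$-subgroup acts faithfully on it, since a nontrivial kernel would contain an element of order $\ell$. The order of that subgroup thus divides $|K_\ell|!$, and is at most $\ell^{|K_\ell|/(\ell-1)}$. Hence
\begin{equation}\label{eq:sylow}
\ln|\Gamma|\le\sum_\ell|K_\ell| .
\end{equation}

Suppose that $\tau\in\Aut G$ has order $\ell$ on $K$. We claim that some automorphism $\sigma$ of order $\ell$ agrees with $\tau$ on $K$. Each component of $G-K$ has at most two neighbors in $K$. Let $G_Y$ be the union of those whose set of neighbors is $Y$. There are three cases.
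\begin{itemize}
\item If $\tau$ fixes $Y$ pointwise, let $\sigma$ be the identity on $G_Y$.
\item If $Y,\tau Y,\dots,\tau^{\ell-1}Y$ are distinct, let $\sigma=\tau$ on the first $\ell-1$ of the corresponding graphs and $\sigma=\tau^{1-\ell}$ on the last.
\item Otherwise $\ell=2$ and $\tau$ exchanges the two vertices of $Y$. The multiset of words of the threads between them is invariant under reversal. Reverse each palindromic thread, and exchange the others in pairs with opposite words. Both operations extend to the hanging trees as involutions.
\end{itemize}
This proves the claim.

\emph{Step 3: configurations.} Let $v\in K_\ell$, and let $\sigma$ be an automorphism of order $\ell$ that moves $v$. Take the component of $v$ in the graph induced on the moved vertices, and let $W$ be the union of its images under the powers of $\sigma$. The neighbors of $W$ outside $W$ are fixed, so we may redefine $\sigma$ as the identity outside $W$.

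Let $R_1$ be a maximal subtree of $G[W]$, rooted at $v$, that meets each orbit of $\sigma$ at most once. It meets every orbit in $W$. Otherwise some edge would join an orbit that it meets to one that it misses, and an image of this edge would extend $R_1$. So the trees $R_a=\sigma^{a-1}R_1$, $1\le a\le\ell$, partition $W$.

Let $F$ be the set of the remaining edges that meet $W$. Each core edge at $v$ either belongs to $F$ or enters a component of $R_1-v$. That component then contains an end of an edge of $F$, since otherwise it would be a branch. Hence $F$ has at least three edge ends in $R_1$.

Accordingly, a \emph{configuration} consists of disjoint rooted trees $R_1,\dots,R_\ell$ on a set $W\subseteq V$ that avoids the dense blocks, and a set $F$ of further pairs meeting $W$, such that
\begin{itemize}
\item some type-preserving permutation $\sigma$ of prime order $\ell$, equal to the identity outside $W$, permutes the rooted trees cyclically in the given order and preserves $F$;
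\item $F$ has at least three ends in $R_1$.
\end{itemize}
It \emph{occurs} if the edges of $G$ that meet $W$ are exactly those of the trees and of $F$. By~\eqref{eq:sylow}, $\ln|\Gamma|$ is at most the number of occurring configurations.

Fix $\ell$ and the class $R$ of $R_1$, and put $k=|R|$. The expected number of these configurations is $E_\ell(R)\sum_Fw(F)$, where $F$ runs over the admissible sets for one fixed placement of the trees. We split this sum at $f=6\ell+B\ell k/\ln n$, where $B$ is a large constant.

\emph{Step 4: $|F|>f$.} There are at most $|\Aut R|^\ell$ choices of $\sigma$. For each of them, the pairs meeting $W$ form at most $kn$ orbits $O$. At most $k$ orbits have size one, and the others have size $\ell$. Each of these pairs has $w_e\le2\rho$. Summing over all unions $F$ of orbits,
\[
\sum_Fn^{|F|/3}w(F)\le\exp\Big(\sum_O(2\rho n^{1/3})^{|O|}\Big)\le\exp\big(kn(2\rho n^{1/3})^2+2k\rho n^{1/3}\big)\le e^k .
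\]
By Lemma~\ref{lem:forest}(a), the configurations with $|F|>f$ contribute at most
\[
\sum_{\ell\ge2}\sum_{k\ge1}(4r)^k\big(nC^ke^{-d/5}\big)^\ell\,e^k\,n^{-2\ell}e^{-B\ell k/3}\le Ce^{-\eta d}/n^2,
\]
provided that $B$ is large enough.

\emph{Step 5: $|F|\le f$.} Now we do not specify $\sigma$. An orbit contained in $F$ has one of three forms.
\begin{itemize}
\item It joins a vertex outside $W$ to one vertex of each $R_a$. There are at most $nk^\ell$ such sets, each with one end in $R_1$.
\item It is a single pair between $R_1$ and $R_2$, where $\ell=2$. There are at most $k^2$ such sets, each with one end in $R_1$.
\item For some $s\in\mathbb Z_\ell$, it has one pair between $R_a$ and $R_{a+s}$ for each $a$, and $\ell$ pairs in all. There are at most $\ell k^{2\ell}$ such sets, each with two ends in $R_1$.
\end{itemize}
Put $\beta=C\|R\|^3/n$. By~\eqref{eq:pe}, the sum of $w$ over the sets of the first two forms is at most $n\beta^\ell$, and over those of the third form it is at most $\beta^\ell$. Since $F$ has three ends in $R_1$, it contains a set $F_0$ made of three orbits, or of two orbits one of which has the third form. As $\ell\ge2$,
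\[
\sum_{F_0}w(F_0)\le(2n\beta^\ell)^3+2n\beta^{2\ell}\le(C\|R\|^9)^\ell\,n^{1-2\ell}.
\]
We let the rest of $F$ be an arbitrary set of at most $f$ pairs meeting $W$. For $0<\theta<1$, the sum of $w$ over such sets is at most
\[
\theta^{-f}\prod_{e\cap W\ne\emptyset}(1+\theta w_e)\le\theta^{-f}e^{2\theta\ell\|R\|}.
\]
Take $\theta=\eta/5$, with $\eta<1$ from Lemma~\ref{lem:forest}(b). For large $n$ we have $\theta^{-f}\le C^\ell e^{\theta\ell k}$. So the configurations with $|F|\le f$ contribute at most
\[
\sum_{\ell\ge2}C^\ell n^{1-2\ell}\sum_RE_\ell(R)e^{4\theta\ell\|R\|}\le e^{-\theta d}\sum_{\ell\ge2}C^\ell n^{1-\ell}\le Ce^{-\theta d}/n .\qedhere
\]
\end{proof}

\subsection{A corrected Poisson approximation}
The counts in $\Sigma$ can be of order $n$, so the plain Poisson approximation is not accurate enough. The next lemma supplies the correction.

\begin{lemma}\label{lem:poisson}
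Let $N\ge0$ be a bounded integer random variable, let $0<\lambda\le n$, and put $m_0=\lceil\ln^2n\rceil$. Suppose that
\[
\bE(N)_m=\lambda^m\big(f(m)+\tO(n^{-4})\big)\qquad(1\le m\le m_0),
\]
where $f$ is a polynomial of bounded degree with $f(0)=1$. Suppose also that $a,b=\tO(1/n)$ and that $f(m)-1-am-b\binom m2$ has coefficients $\tO(n^{-2})$. Then
\[
\bE\ln N!=\Psi(\lambda,a,b)+\tO(\lambda/n^2).
\]
\end{lemma}

\begin{proof}
Let $d\nu=du/(-u\ln(1-u))\le du/u^2$ on $(0,1)$. Taking differences in $m$ and using $\int_0^1(x^m-1)\,dx/\ln x=\ln(m+1)$, we see that
\[
\ln m!=\int\big((1-u)^m-1+mu\big)\,d\nu .
\]
Put $t=\lambda u$ and $\psi(t)=e^{-t}-1+t$. It follows that $\lambda^j\phi^{(j)}(\lambda)=\int t^j\psi^{(j)}(t)\,d\nu$ for $j\ge0$. Write $f(m)=\sum_jf_j\,(m)_j$. Then
\[
\bE\ln N!-\sum_jf_j\lambda^j\phi^{(j)}(\lambda)=\int\Delta(t)\,d\nu,\qquad
\Delta(t)=\bE\big[(1-u)^N-1+Nu\big]-\sum_{m\ge2}f(m)\frac{(-t)^m}{m!}.
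\]

First let $t\le t_0=2\ln n$. Truncating the binomial expansion of $(1-u)^N$ before the term of order $m_0$ makes an error of at most $u^{m_0}(N)_{m_0}/m_0!$. The mean of this error, and the terms $m\ge m_0$ of the series, are $O(t^2n^{-4})$. Hence
\[
|\Delta(t)|\le\tO(n^{-4})\,t^2e^t=\tO(t^2/n^2).
\]
For $t_0\le t\le\lambda$, we sum the series and get
\[
\Delta(t)=\bE(1-u)^N-e^{-t}\sum_jf_j(-t)^j+\tO(tn^{-4}).
\]
The last two terms are $\tO(n^{-2})$. So the first term is $\tO(n^{-2})$ at $t=t_0$, and it is nonnegative and nonincreasing in $t$. Thus $\Delta(t)=\tO(n^{-2}\min(1,t^2))$ on $(0,\lambda)$, and
\[
\int|\Delta(t)|\,d\nu\le\lambda\int_0^\lambda|\Delta(t)|\,t^{-2}dt=\tO(\lambda/n^2).
\]

Finally, $f_0=1$, and up to $\tO(n^{-2})$ we have $f_1=a$, $f_2=b/2$ and $f_j=0$ for $j\ge3$. The lemma follows, because $\phi'(\lambda)=\bE\ln(1+Z)\le\ln(1+\lambda)$ and, for $j\ge2$, $|\lambda^j\phi^{(j)}(\lambda)|\le\lambda\int_0^\infty t^{j-2}e^{-t}dt$.
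\end{proof}

\subsection{Completing the proof}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
For (i), by~\eqref{eq:basic} and Lemmas~\ref{lem:decomp} and~\ref{lem:kernel}, it suffices to show that $\bE\Sigma-\At-\Ac$ is negligible.

\emph{Mirrors.} A reflection of a cycle has two \emph{poles}, each a fixed vertex or a reversed edge. Removing them from the cycle leaves two paths. We orient a mirror by ordering its poles and ordering its paths, which can be done in four ways. The hanging trees along either path then form a word $(R_1,\dots,R_t)$ with $t\ge1$, whose roots have types $i_1,\dots,i_t$. The path together with these trees is a tree $R$, rooted at the first vertex of the path. We call $R$ the \emph{half} of the word.

Conversely, an oriented mirror is specified by two disjoint copies of this decorated path and, at each end, either an edge between the copies or a common neighbor outside them. No other edge may meet the copies. The poles must be distinct, which rules out two edge poles when $t=1$. Define the \emph{value} of the word as
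\begin{equation}\label{eq:word}
\frac14\prod_{s=1}^t\big(n_{i_s}\pi(R_s)\big)^2\prod_{s=1}^{t-1}p_{i_si_{s+1}}^2\cdot\big(z_{i_1}z_{i_t}-\mathbf 1_{t=1}\,p_{i_1i_1}^2\big).
\end{equation}
Since $\sum_{t\ge1}M^{t-1}=(I-M)^{-1}$, the values sum to $\chi$.

The stabilizer of the last path vertex has index at most $|R|$ in $\Aut R$. Also $z_v\le C\|R\|^2/n$ for $v\in R$, by~\eqref{eq:pe}. So~\eqref{eq:word} is at most $C\|R\|^6\pi(R)^2$. Each $R$ is the half of at most $|R|$ words. By Lemma~\ref{lem:GW} and $\sum_R\pi(R)\le r$,
\begin{equation}\label{eq:chi}
\chi\le C\sum_R\|R\|^7\pi(R)^2\le Ce^{-\eta d}.
\end{equation}

Let $L=B\ln n$ for a large constant $B$. Call $T$, $R$ or $U$ \emph{large} if its weight exceeds $L$, and call a word or mirror large if its half is. The other objects are \emph{small}.

\emph{Large objects in $\Sigma$.} Let $\mathcal E$ be the event that deleting at most four edges from $G$ can leave two isomorphic tree components of weight greater than $L/3$. There are at most $n^8$ choices of the edges, and $w_e\le1$. So Lemma~\ref{lem:forest}(b) gives, for large $B$,
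\[
P(\mathcal E)\le n^8\sum_{\|R\|>L/3}E_2(R)\le Cn^{-3}e^{-\eta d}.
\]
If a large object contributes to $\Sigma$, then $\mathcal E$ holds. This is immediate for repeated components, repeated branches, doubled trees and mirrors. If $\gamma_U\ne0$, then $U$ has a rotation of some order $\ell\ge2$. Cutting at most three edges of its cycle separates two isomorphic arcs, with their hanging trees, of $\lfloor\ell/2\rfloor\ge\ell/3$ periods each.

The absolute values of the terms of $\Sigma$ always sum to $O(n^2)$. Hence the large objects contribute a negligible amount to $\bE\Sigma$.

\emph{Large objects in the series.} We have $\phi(\lambda)\le\lambda^2$, $\phi'(\lambda)\le\lambda$ and $0\le\phi''(\lambda)\le1$. Thus $|\Psi(\lambda,a,b)|\le\lambda^2(1+|a|+|b|)$. By~\eqref{eq:pe}, the numbers $a$ and $b$ attached to a graph $H$ are $O(\|H\|^2/n)$. Also $\mu_{iR}\le n\pi(R)$, and $\lambda_T\le n\pi(R)$ for every rooting $R$ of $T$.

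Suppose that deleting a set $F$ of edges splits a connected graph $H$ into trees $T_1,\dots,T_s$. The automorphisms of these trees that fix the ends of $F$ extend to $H$. Therefore
\begin{equation}\label{eq:cut}
\lambda_H\le|H|^{2|F|}\prod_{e\in F}p_e\prod_{j=1}^s\lambda_{T_j},
\end{equation}
and given trees arise from at most $|H|^{2|F|}$ graphs $H$. For the term $\phi(\lambda_U)$ we cut one cycle edge. For doubled trees and for $\gamma_U\lambda_U$ we cut as in the previous step, and sum over a possible third tree using $\sum_T\lambda_T\le n$. Together with the bound on~\eqref{eq:word}, this shows that the absolute values of all large terms in $\At$ and $\Ac$ sum to at most
\[
Cn^3\sum_{\|R\|>L/3}\|R\|^C\pi(R)^2 .
\]
By Lemma~\ref{lem:GW}, this is negligible for large $B$. In particular, the series converge absolutely.

\emph{Small objects.} Let $H$ be a small tree or unicyclic graph with $\lambda_H>0$ and with $k_i$ vertices of type $i$. Let $m\le m_0$, and let $W$ have $mk_i$ vertices of each type $i$. The count that gave~\eqref{eq:El} gives
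\begin{align*}
\ln\frac{\bE(N_H)_m}{\lambda_H^m}={}&\sum_i\sum_{s=0}^{mk_i-1}\ln\Big(1-\frac s{n_i}\Big)-\sum_{e\subseteq W}\ln(1-p_e)-m\sum_{e\in E(H)}\ln(1-p_e)\\
&+m\sum_{v\in H}\Big(d_v+\sum_jn_j\ln(1-p_{vj})-\ln(1-p_{vv})\Big).
\end{align*}
Every probability here is $\tO(1/n)$ by~\eqref{eq:pe}. The last three sums are polynomials in $m$ of degree at most two. Expanding the logarithms in the first sum to third order makes it a polynomial too, up to $\tO(n^{-4})$. The resulting polynomial vanishes at $0$, and differs from $a_Hm+b_H\binom m2$ by a polynomial with coefficients $\tO(n^{-2})$. Expanding the exponential to third order verifies the hypothesis of Lemma~\ref{lem:poisson} with parameters $(\lambda_H,a_H,b_H)$.

For $N_{v,R}$ with $v\in V_i$, the trees are rooted and must avoid $v$, which multiplies the number of placements by $1-mk_i(R)/n_i$. Each root must also be joined to $v$, which gives a factor $w_{io}^m$. So the hypothesis holds with parameters $(\mu_{iR},a_{iR},b_R)$. For small objects we have thus obtained
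\begin{align*}
\bE\ln N_T!&=\Psi(\lambda_T,a_T,b_T)+\tO(\lambda_T/n^2),&\bE N_T&=(1+a_T)\lambda_T+\tO(\lambda_T/n^2),\\
\bE\ln N_{v,R}!&=\Psi(\mu_{iR},a_{iR},b_R)+\tO(\mu_{iR}/n^2),\\
\bE\ln N_U!&=\phi(\lambda_U)+\tO(\lambda_U/n),&\bE N_U&=\lambda_U+\tO(\lambda_U/n).
\end{align*}

The same count with $m=2$ applies to the two decorated paths of a small word. At an end of type $i$, an edge pole gives the factor $w_{ii}$, and a vertex pole of type $j$ gives the factor $(n_j-O(L))w_{ij}^2$. So one quarter of the expected number of oriented mirrors with this word is $1+\tO(1/n)$ times its value~\eqref{eq:word}.

It remains to add the errors. By Lemma~\ref{lem:GW}, \eqref{eq:pe} and~\eqref{eq:cut},
\[
\sum_T\lambda_T\le\sum_in_i\zeta_i\le Cne^{-\eta d},\qquad
\sum_R\mu_{iR}=\sum_jd_{ij}\zeta_j\le Ce^{-\eta d},\qquad
\sum_{U\text{ small}}\lambda_U=\tO(e^{-\eta d}).
\]
These bounds also justify the condition $\lambda\le n$ in Lemma~\ref{lem:poisson}. Using~\eqref{eq:chi} and $|\gamma_U|\le C|U|$, we conclude that the total error is negligible. This proves (i).

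For (ii), we use the Efron--Stein inequality~\cite[Theorem 3.1]{BLM}. It implies that a function of the edges, which changes by at most $c_e$ when the pair $e$ is switched, has variance at most $\sum_ep_e(1-p_e)c_e^2$. The stabilizer of $e$ is the same subgroup in $\Aut(G+e)$ and in $\Aut(G-e)$, and it has index at most $n^2$ in both. By~\eqref{eq:basic}, for the function $-\ln P(S)$ and $p_e>0$ we may take $c_e=\ln(1/p_e)+2\ln n$. Pairs with $p_e\ge n^{-3}$ contribute at most $25\bar m\ln^2n$, and the others contribute $O(1)$. Chebyshev's inequality gives (ii).
\end{proof}

\section{SBM with logarithmic and with bounded degrees}\label{sec:cons}
We now specialize Theorem~\ref{thm:main} to two ranges. Its assumptions remain in force.

\subsection{Logarithmic degrees}
Near the connectivity threshold, only the isolated vertices matter.

\begin{corollary}\label{cor:log}
If $d\ge\frac23\ln n$, then
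\[
\HS=\HG-\sum_i\ln n_i!+\sum_i\phi(n_ie^{-d_i})+O(n^{-1/4}).
\]
In general, $\HS=\HG-\sum_i\ln n_i!+o(1)$ holds if and only if $d-\ln n\to\infty$.
\end{corollary}

\begin{proof}
Let $d\ge\frac23\ln n$. For any fixed $C$, \eqref{eq:crude} and $\|R\|\le\prod_v(2+d_v)$ give $\|R\|^C\pi(R)\le n^{-0.66|R|}$. Hence the trees $T$ with at least two vertices contribute $O(n^{1-1.32})$ to $\At$. So does the second sum in $\At$, because $\mu_{iR}\le\|R\|\pi(R)/\delta$. By~\eqref{eq:chi} and~\eqref{eq:cut}, $\Ac=O(n^{-0.66})$. If $T$ is a single vertex of type $i$, then $\lambda_T=n_ie^{-d_i}$ and $\Psi(\lambda_T,a_T,b_T)=\phi(\lambda_T)+O(n^{-0.66}\ln n)$. This proves the formula, and with it the sufficiency of $d-\ln n\to\infty$.

Conversely, suppose that $d\le\ln n+O(1)$ along a subsequence. Let $T$ be a single vertex of a type with $d_i=d$. Then $\lambda_T$ is bounded away from zero, and by the estimate for small objects,
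\[
\bE\ln|\Aut G|\ge\bE\ln N_T!=\phi(\lambda_T)+\tO(\lambda_T/n).
\]
Since $\phi(\lambda)/\lambda$ is positive and increasing, this is bounded away from zero.
\end{proof}

\subsection{Bounded degrees}
Let $n_i=x_in$ and $p_{ij}=c_{ij}/n$, where $x_i>0$ and $c_{ij}\ge0$ are fixed. Then $d_{ij}=x_jc_{ij}$, and the numbers $\hat\lambda_T=\lambda_T/n$, $\hat a_T=na_T$ and $\hat b_T=nb_T$ do not depend on $n$. Let $H_{\mathrm{Po}}(\lambda)=\phi(\lambda)+\lambda-\lambda\ln\lambda$ be the entropy of the Poisson law with mean $\lambda$.

\begin{corollary}\label{cor:bounded}
Suppose that $(d_{ij})$ is irreducible and that its spectral radius is not $1$. There are constants $c_1,\dots,c_4$ and $\varepsilon>0$, depending on the $x_i$ and $c_{ij}$, such that
\[
\HS=c_1n\ln n+c_2n+\sum_TH_{\mathrm{Po}}(n\hat\lambda_T)+c_3\ln n+c_4+O(n^{-\varepsilon}).
\]
Here $c_1=\frac12\sum_ix_id_i-1+\sum_T\hat\lambda_T$ and $c_3=\sum_T\hat a_T\hat\lambda_T-\frac12\sum_id_{ii}-\frac r2$.
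\end{corollary}

\begin{proof}
The process conditioned on extinction is strictly subcritical. This is clear if the spectral radius is below $1$. If it is above $1$, then all $\zeta_i<1$ and
\[
\sum_j\zeta_id_{ij}(1-\zeta_j)=\zeta_i\ln(1/\zeta_i)<1-\zeta_i,
\]
so $(\zeta_id_{ij})$, and hence $(\bar d_{ij})$, has spectral radius below $1$. Consequently $\sum_{|T|=k}\hat\lambda_T$ decays exponentially in $k$. This sum has at most $(4r)^k$ terms, so H\"older's inequality gives $\sum_T|T|^2\hat\lambda_T^{1-\varepsilon}<\infty$ for some $0<\varepsilon<1/2$.

We have $\phi'(\lambda)=\bE\ln(1+Z)$, $\lambda\phi''(\lambda)=\bE[Z\ln(1+1/Z)]$ and $\bE[1/(1+Z)]\le\min(1,1/\lambda)$. By Jensen's inequality and $\frac1{z+1}\le\ln(1+\frac1z)\le\frac1z$,
\[
0\le\phi'(\lambda)-\ln\lambda\le\ln(1+1/\lambda),\qquad0\le1-\lambda\phi''(\lambda)\le\min(1,1/\lambda).
\]
Both upper bounds are $O(\lambda^{-\varepsilon})$ on $(0,\infty)$. So the first sum in $\At$ equals
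\[
\sum_TH_{\mathrm{Po}}(n\hat\lambda_T)+\sum_T\hat\lambda_T\Big((n+\hat a_T)\ln(n\hat\lambda_T)-n+\tfrac12\hat b_T\Big)+O(n^{-\varepsilon}).
\]
The other two sums in $\At$ are affine functions of $n$, and $\Ac$ is constant. Finally, expand $\HG$ using $h(p)=p\ln(1/p)+p-p^2/2+O(p^3)$, apply Stirling's formula to $\ln n_i!$, and collect terms.
\end{proof}

\section{Conclusion}
For a fixed number of blocks of linear size, we have computed the partitioned structural entropy of the SBM with a vanishing additive error and with no condition on the edge probabilities. The formula of~\cite{Han} has to be corrected by the symmetries of tree components, branches and cycles. All other symmetries contribute $O(1/n)$ in expectation.

We have not treated blocks of sublinear size or a growing number of blocks. Nor have we constructed an efficient encoder. It would be interesting to know whether a polynomial-time scheme can come within $O(1)$ bits of this entropy at every density.

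\end{document}
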